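# Exact Worst-Case Errors of Variable-Basis Approximation for Orthonormal, Coherent, and Arbitrary Bases

Claude

*Autonomous unpublished manuscript*

***Abstract*—The error of best approximation by $n$ elements of a variable basis in a Hilbert space is studied in terms of the norm and the variation of the target function. For orthonormal bases, Kůrková and Sanguineti have estimated the worst case up to constant factors. We compute it exactly, for all values of the two norms and in every dimension. We then drop orthonormality and obtain the best possible two-norm bound for arbitrary bases in every dimension. Finally, we determine the exact worst-case error on variation balls for bases with a given bound on the coherence.**

***Index Terms*—Coherence, equiangular systems, Maurey–Jones–Barron bound, neural networks, variable-basis approximation, worst-case error.**

## I. Introduction

A network with $n$ hidden units and a linear output computes a combination of $n$ functions chosen from a set $G$. The choice depends on the target, so $G$ is called a variable basis. Estimates of the resulting error tell how many units a prescribed accuracy requires.

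The basic estimate is due to Maurey (see [1]), Jones [2], and Barron [3]. As formulated by Kůrková [4], it bounds the error by $\sqrt{(b^2-r^2)/n}$, where $r$ is the Hilbert norm of the target and $b$ is its variation with respect to $G$. DeVore and Temlyakov [5] have obtained a related bound for the orthogonal greedy algorithm. Burusheva and Temlyakov [6] have given an example with error $b/\sqrt{2(n+1)}$. Tinarrage [7] has recently found the optimal dimension-dependent constant for approximating points of a convex hull by equal-weight averages. For particular computational units, better exponents are available [8], [9].

For orthonormal $G$, estimates have been derived by Mhaskar and Micchelli [10] and by Kůrková, Savický, and Hlaváčková [11]. Kůrková and Sanguineti [12] have shown that in infinite dimension the worst error for given $b$ is $b/(2\sqrt n)$. Their main theorem determines the worst error for given $b$ and $r$ within a factor of $2$ or $2\sqrt2$, depending on $r/b$. Later work on constants for orthonormal bases, such as [13] and [14], concerns classes defined by one norm. We know of no exact solution of the two-norm problem.

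We give that solution, and we obtain exact results for nonorthogonal bases, which the method of [12] does not cover. Theorem 1 replaces the two-sided estimates of [12, Theorem 4] by equalities. Theorem 2 solves the same two-norm problem over all bases in a space of given dimension. In infinite dimension it implies that the optimal dependence on $b$ alone is $b/(1+\sqrt n)$. Theorem 3 describes exactly how the worst error grows from $b/(2\sqrt n)$ to $b/(1+\sqrt n)$ as the elements of $G$ are allowed to correlate.

Section II fixes notation and recalls the known bounds. The results are stated in Section III, discussed in Section IV, and proved in Section V.

## II. Preliminaries

### A. Variable Bases and Variation

Throughout, $X$ is a real separable Hilbert space with inner product $f\cdot g$ and dimension $d\le\infty$, and $n$ is an integer with $1\le n<d$. We use the conventions $1/\infty=0$ and $\infty-1=\infty$.

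A *variable basis* is any nonempty set $G\subset X$ of unit vectors. Its *coherence* is at most $\mu$ if $|g\cdot g'|\le\mu$ for all distinct $g,g'\in G$. The sets of linear and convex combinations of at most $n$ elements of $G$ are denoted by $\operatorname{span}_nG$ and $\operatorname{conv}_nG$. The *$G$-variation* of $f$ is

$$\|f\|_G=\inf\{c>0: f/c\in \operatorname{cl}\operatorname{conv}(G\cup-G)\}.$$

Normalizing the nonzero elements of a subset of the unit ball preserves $\operatorname{span}_n$ and does not increase variation. Hence our upper bounds for arbitrary bases also cover such subsets.

For $b>0$, put

$$B_b(G)=\{f:\|f\|_G\le b\},\qquad Y_{b,r}(G)=\{f:\|f\|_G=b,\ \|f\|=r\}.$$

The worst-case error on $Y\subset X$ is

$$\delta_{G,n}(Y)=\sup_{f\in Y}\|f-\operatorname{span}_nG\|,$$

where $\|f-M\|$ denotes the distance from $f$ to $M$. If $G$ is an orthonormal basis, then $\|f\|_G=\sum_{g\in G}|f\cdot g|$ [12, Proposition 1].

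### B. Known Bounds

Let $f\in Y_{b,r}(G)$ and $\sigma=\|f-\operatorname{span}_nG\|$. The Maurey–Jones–Barron theorem and the greedy recursion of [5] give, respectively,

$$\frac1{\sigma^2}\ge\frac n{b^2-r^2},\qquad \frac1{\sigma^2}\ge\frac1{r^2}+\frac n{b^2}.\tag{1}$$

The error vanishes when $r=0$ or $r=b$, so only $0<r<b$ is of interest. The result that we improve is the following.

*Theorem A ([12, Theorems 3 and 4]):* Let $d=\infty$ and let $G$ be an orthonormal basis. Then $\delta_{G,n}(B_b(G))=b/(2\sqrt n)$. Moreover, for $n\ge2$, $0<r<b$, and $U=(b^2-r^2)/(2b\sqrt{n-1})$:

i) if $r/b\ge1/\sqrt{2n-1}$, then $U/2\le\delta_{G,n}(Y_{b,r}(G))\le U$;

ii) otherwise, $r/(2\sqrt2)<\delta_{G,n}(Y_{b,r}(G))\le\min\{r,U\}$.

## III. Exact Values of Worst-Case Errors

### A. Orthonormal Bases

Let $0<r<b$ and $K=\lceil b^2/r^2\rceil$. For an orthonormal basis, $Y_{b,r}(G)$ is nonempty exactly when $K\le d$. For integers $k\ge K$, define

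$$c_k=\sqrt{\frac{kr^2/b^2-1}{k-1}},\qquad S_k=\frac{(k-n)b^2(1-c_k)^2}{k^2},\qquad F=r^2-\frac{nb^2(1+c_K)^2}{K^2}.$$

*Theorem 1:* Let $G$ be an orthonormal basis of $X$, $0<r<b$, and $K\le d$.

i) If $r/b\ge1/\sqrt{2n-1}$, then

$$\delta_{G,n}^2(Y_{b,r}(G))=\max\{F,\ S_K,\ S_{K+1},\dots,\ S_{\min\{d,\,2n-1\}}\}.$$

ii) If $r/b<1/\sqrt{2n-1}$, then

$$\delta_{G,n}^2(Y_{b,r}(G))=F.$$

In both cases the worst error is attained by a finite combination whose nonzero coefficients are all equal, with at most one exception.

For large $n$, the formulas simplify uniformly in $r/b$.

*Corollary 1:* In Theorem 1, let $n\ge2$ and $d\ge2n-1$, and write $\delta=\delta_{G,n}(Y_{b,r}(G))$. In case i),

$$\frac{b-r}{2\sqrt{n-1}}\le\delta\le\Big(1+\frac1{\sqrt n}\Big)\frac{b-r}{2\sqrt{n-1}}.$$

In case ii),

$$r^2-\frac{nr^4b^2}{(b^2-r^2)^2}\le\delta^2\le r^2-\frac{nr^4}{b^2}.$$

Thus the correct asymptotic factor in case i) is $1-r/b$. For fixed $r/b$, neither bound of Theorem A i) is asymptotically exact.

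### B. Arbitrary Bases

For $n<k\le\infty$, set

$$\gamma_{n,k}=\frac{k-n}{n(k-1)},\qquad \gamma_{n,\infty}=\frac1n,\qquad \theta_{n,k}=\frac{\sqrt{\gamma_{n,k}}}{1+\sqrt{\gamma_{n,k}}}.$$

Note that $\gamma_{n,k}$ is nondecreasing in $k$.

*Theorem 2:* Let $G$ be any variable basis in $X$, $\|f\|_G\le b$, and $\|f\|=r$. Then

$$\|f-\operatorname{span}_nG\|^2\le\frac{\gamma_{n,d}\,r^2(b^2-r^2)}{r^2+\gamma_{n,d}(b^2-r^2)}.\tag{2}$$

For every $0<r<b$, equality holds for some $G$ and some $f\in Y_{b,r}(G)$.

In the notation of (1), inequality (2) reads

$$\frac1{\sigma^2}\ge\frac1{r^2}+\frac{d-1}{d-n}\cdot\frac n{b^2-r^2},$$

where $(d-1)/(d-n)=1$ for $d=\infty$. It strictly improves both bounds in (1). Maximizing over $r$ gives the following.

*Corollary 2:* The maximum of $\delta_{G,n}(B_b(G))$ over all variable bases in $X$ equals $b\,\theta_{n,d}$. For $d=\infty$, this is $b/(1+\sqrt n)$.

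### C. Bases with Bounded Coherence

For $0\le\nu\le1$, put

$$\rho_k(\nu)=\nu+\frac{1-\nu}k,\qquad E_{n,k}(\nu)=\rho_k(\nu)-\frac{\rho_k(\nu)^2}{\rho_n(\nu)}.$$

Since $1/d\le\theta_{n,d}\le1/2$, there is a unique $\mu_*\in[0,1/2]$ with $\rho_d(\mu_*)=\theta_{n,d}$.

*Theorem 3:* Let $2\le n<d$ and $0\le\mu\le1$. The maximum of $\delta^2_{G,n}(B_b(G))$ over all variable bases in $X$ with coherence at most $\mu$ equals $b^2V$, where

$$V=\max_{n<k\le d}E_{n,k}(\min\{\mu,\mu_*\}).$$

Here $k$ ranges over integers, and $k=\infty$ is also allowed when $d=\infty$. The maximum is attained by a basis whose pairwise inner products are all equal.

The maximizing $k$ is the one for which $\rho_k$ is closest to $\rho_n/2$. For $n=1$ the worst error is $b/2$ for every $\mu$, by Corollary 2 and the example of two orthonormal vectors.

*Corollary 3:* For $d=\infty$ and $n\ge2$,

$$V=\begin{cases}(1-s^2)\dfrac{1+(n-1)\mu}{4n}, & 0\le\mu<\dfrac1{n+1},\\[3mm] \dfrac{\mu(1-\mu)}{1+(n-1)\mu}, & \dfrac1{n+1}\le\mu\le\dfrac1{1+\sqrt n},\\[3mm] \dfrac1{(1+\sqrt n)^2}, & \dfrac1{1+\sqrt n}\le\mu\le1.\end{cases}$$

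The number $s\in[0,1/(4n+2)]$, defined by (11) below, accounts for the integrality of $k$. It vanishes for $\mu=0$.

## IV. Discussion

The values $S_k$ in Theorem 1 are the squared errors of the functions used for the lower bounds in [12], which have one large coefficient and $k-1$ equal ones. The value $F$ comes from a function with one small coefficient. The content of the theorem is that no other function is harder to approximate. The same two shapes occur in the extremal problems for entropy at a given index of coincidence studied by Harremoës and Topsøe [15].

For $d=\infty$, the upper bound (2) can also be obtained by optimally rescaling Maurey's random average. Our extremal bases generalize the example of [6, Theorem 3.1], which is the case $d=\infty$, $r^2=b^2/2$. In finite dimension, independent sampling does not give the right constant, and we replace it by an inequality for quadratic forms, Lemma 1.

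That inequality also improves convex approximation. For finite $d$ and $f\in\operatorname{conv}G$, Carathéodory's theorem and Lemma 2 i) with $u=f$, $t=1$, $k=d+1$ give

$$\|f-\operatorname{conv}_nG\|^2\le\frac{d+1-n}{nd}\,(1-\|f\|^2).$$

Tinarrage [7] obtains the constant $(d+1-n)/(nd)$, even with equal weights, when $n\le(d+1)/2$. With free convex weights, that restriction is unnecessary.

Coherence is commonly used to compare greedy algorithms with best approximation when $n\mu$ is small [16], [17]. Theorem 3 concerns the best approximation itself and places no restriction on $n\mu$. By Corollary 3, if $n\to\infty$ and $n\mu\to c$, then $nV$ tends to $(1+c)/4$ for $c\le1$ and to $c/(1+c)$ for $c\ge1$. The orthonormal constant $1/2$ therefore persists exactly when $n\mu\to0$, and the Maurey–Jones–Barron constant $1$ is reached exactly when $n\mu\to\infty$.

We have not determined the worst error when $b$, $r$, and an intermediate coherence are all prescribed at once.

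## V. Proofs

By homogeneity, we take $b=1$ throughout.

### A. Proof of Theorem 1

As in [10], arrange the absolute values of the coefficients of $f$ in nonincreasing order, $w_1\ge w_2\ge\cdots$. By Parseval's identity, the squared error is $T(w)=\sum_{i>n}w_i^2$. We must maximize $T$ subject to

$$\sum_iw_i=1,\qquad\sum_iw_i^2=r^2.\tag{3}$$

It suffices to consider finitely supported $w$. Indeed, if the support is infinite, choose $L\ge n$ with $\varepsilon=\sum_{i>L}w_i\le w_n$. The sums of squares of finite nonnegative sequences with sum $\varepsilon$ fill the interval $(0,\varepsilon^2]$. So the entries after $w_L$ can be replaced by finitely many entries with the same sum and sum of squares. None of these exceeds $w_n$, and hence $T$ is unchanged after sorting.

*The candidates.* Consider a vector with $k-1$ entries equal to $(1-c)/k$ and one entry equal to $(1+(k-1)c)/k$, where $k\ge2$. Its entries are positive exactly when $-1/(k-1)<c<1$. They sum to $1$, and their squares sum to $(1+(k-1)c^2)/k$. Thus (3) holds exactly when $k\ge K$ and $c=\pm c_k$.

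The choice $c=c_k$ is always admissible and gives $T=\max\{S_k,0\}$. The choice $c=-c_k$ is admissible exactly when $r^2<1/(k-1)$, that is, when $k=K$. It gives $T=F$ if $K>n$, and $T=0\ge F$ if $K\le n$.

*Every maximizer is a candidate.* Fix a finite length $D$ with $\max\{K,n+1\}\le D\le d$. By compactness, $T$ has a maximizer $w$ among nonincreasing nonnegative vectors of length $D$ satisfying (3). Since $S_D>0$, we have $w_{n+1}>0$.

Divide the support of $w$ into groups. One group is $\{i:w_i=w_n\}$, and every other index forms a group by itself. Number the groups $1,\dots,p$ in the order of their indices. For group $j$, let $m_j$ be its size, $x_j>0$ its common value, and $\pi_j$ the fraction of its indices that exceed $n$.

Suppose that $p\ge3$. Then $x_1>x_p$. Also $\pi_1<1$ and $\pi_p>0$, and at least one of these two groups is a singleton. Therefore $\pi_1<\pi_p$.

Let $y\in\mathbb R^p$ be close to $x$ and satisfy

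$$\sum_jm_jy_j=1,\qquad\sum_jm_jy_j^2=r^2.\tag{4}$$

Assign the value $y_j$ to group $j$ and sort. Each of the other entries stays on its own side of the group containing $n$. So we obtain an admissible vector with $T=\sum_jm_j\pi_jy_j^2$.

Since $x_1\ne x_p$, the gradients of the constraints (4) at $x$ are independent. Lagrange's rule gives $\alpha,\beta$ such that $\pi_j=\beta+\alpha/x_j$ for all $j$. Comparing $j=1$ with $j=p$ shows that $\alpha>0$. Using both constraints, we obtain

$$\sum_jm_j\pi_j(y_j^2-x_j^2)=\alpha\sum_jm_j\frac{y_j^2-x_j^2}{x_j}=\alpha\sum_jm_j\frac{(y_j-x_j)^2}{x_j}.$$

This is positive for $y\ne x$. Near $x$, the solutions of (4) form a manifold of dimension $p-2\ge1$, which contradicts maximality. Hence $p\le2$, and $w$ is a candidate.

It follows that the squared worst error is the supremum of $F$ and the $S_k$ over integers $K\le k\le d$.

*The range of $k$.* We have

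$$c_k^2=r^2-\frac{1-r^2}{k-1},\qquad S_k=\frac{k-n}{(k-1)^2}\Big(\frac{1-r^2}{1+c_k}\Big)^2.\tag{5}$$

The sequence $c_k$ increases, and $(k-n)/(k-1)^2$ decreases for $k\ge\max\{2,2n-1\}$. Hence $S_k$ decreases for $k\ge\max\{K,2n-1\}$. In case i) we have $K\le2n-1$, and the assertion follows. In case ii) we have $K\ge2n$, so only $F$ and $S_K$ remain. Substituting $r^2=(1+(K-1)c_K^2)/K$ gives

$$K^2(F-S_K)=K(K-2)c_K^2+2(K-2n)c_K\ge0.\qquad\square$$

### B. Proof of Corollary 1

In case i), (5) and $c_{2n-1}\le r$ give $\sqrt{S_{2n-1}}\ge(1-r)/(2\sqrt{n-1})$.

If $r^2<1/n$, the upper bound follows from $\delta\le U$ in Theorem A, which holds a fortiori in finite dimension. If $r^2\ge1/n$, then $K\le n$, so only the $S_k$ with $k\ge n+1$ can be positive. For these $k$, (5) gives $r-c_k\le\sqrt{r^2-c_k^2}\le1/\sqrt n$. Since $(k-n)/(k-1)^2\le1/(4(n-1))$,

$$\sqrt{S_k}\le\frac{1-r}{2\sqrt{n-1}}\cdot\frac{1+r}{1+c_k}\le\frac{1-r}{2\sqrt{n-1}}\Big(1+\frac1{\sqrt n}\Big).$$

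In case ii), $\delta^2=r^2-n\tau^2$, where $\tau=(1+c_K)/K$ is the largest entry of the extremal vector. This entry occurs at least $K-1$ times, so $r^2\le\tau\le1/(K-1)\le r^2/(1-r^2)$. $\square$

### C. Auxiliary Lemmas

Let $\Delta_m$ be the set of probability vectors in $\mathbb R^m$, with vertices $e_1,\dots,e_m$.

If negative entries of $x$ are allowed, the next lemma follows from the eigenvalue bound of Blekherman, Dey, Shu, and Sun for locally positive semidefinite matrices [18, Corollary 1]. We give a direct proof that keeps the entries nonnegative. The use of the signs in an inverse matrix goes back to work on copositive matrices [19].

*Lemma 1:* Let $q$ be a quadratic form on $\mathbb R^m$, $1\le n<m$, and $a\in\Delta_m$. There is $x\in\Delta_m$ with at most $n$ nonzero entries such that

$$q(x)\le(1-\gamma_{n,m})\,q(a)+\gamma_{n,m}\sum_ia_iq(e_i).$$

*Proof:* First let $n=m-1$, so that $\gamma_{n,m}=(m-1)^{-2}$. The case $m=2$ is immediate, so let $m\ge3$. By compactness and continuity, we may assume that all $a_i>0$. Subtracting a multiple of $(\sum_ix_i)^2$ from $q$, we may also assume that the right-hand side is zero:

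$$m(m-2)\,q(a)+\sum_ia_iq(e_i)=0.\tag{6}$$

Suppose that $q>0$ at every point of $\Delta_m$ with a zero entry. Then $q(a)<0$ by (6). Write $q(x)=x^TQx$ with $Q$ symmetric.

We claim that $q$ is positive definite on each coordinate hyperplane. Otherwise there is $y\ne0$ with a zero entry and $q(y)\le0$. Changing its sign if necessary, assume $a^TQy\le0$. Then $q\le0$ on the segment from $a$ to $y$. This segment meets the boundary of the nonnegative orthant, and it avoids $0$ because $y$ is not a multiple of $a$. Normalizing a point of intersection contradicts the supposition.

Let $M=(\sqrt{a_ia_j}\,Q_{ij})$. By the claim, all principal submatrices of $M$ of order $m-1$ are positive definite. So $M$ has $m-1$ positive eigenvalues $\lambda_1,\dots,\lambda_{m-1}$. Testing on the unit vector $(\sqrt{a_i})$ shows that the remaining eigenvalue, $-\lambda$, satisfies $-\lambda\le q(a)<0$.

Thus $\det M<0$, and Cramer's rule shows that the diagonal entries of $M^{-1}$ are negative. Taking the trace of $M^{-1}$, we get

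$$\frac1\lambda>\sum_j\frac1{\lambda_j}\ge\frac{(m-1)^2}{\sum_j\lambda_j}.$$

Consequently,

$$\sum_ia_iq(e_i)=\operatorname{tr}M>m(m-2)\lambda\ge-m(m-2)\,q(a),$$

contrary to (6). This settles $n=m-1$.

For $m>n+1$, use induction on $m$. Put $\gamma'=\gamma_{n,m-1}$, $\varepsilon=(m-1)^{-2}$, and

$$q'(y)=(1-\gamma')q(y)+\gamma'\Big(\sum_iy_i\Big)\Big(\sum_iy_iq(e_i)\Big).$$

This is a quadratic form with $q'(e_i)=q(e_i)$. The case already proved gives $y\in\Delta_m$ with a zero entry and

$$q'(y)\le(1-\varepsilon)q'(a)+\varepsilon\sum_ia_iq(e_i).$$

The induction hypothesis, applied on a face containing $y$, gives $x$ with at most $n$ nonzero entries and $q(x)\le q'(y)$. Since $(1-\varepsilon)(1-\gamma')=1-\gamma_{n,m}$, this is the assertion. $\square$

*Lemma 2:* Let $u=\sum_{i=1}^ma_ig_i$, where $a\in\Delta_m$ and $\|g_i\|\le1$. Let $f\in X$ and $t\ge0$. In each of the following cases there is $h\in\operatorname{conv}_n\{g_1,\dots,g_m\}$ with

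$$\|f-th\|^2\le\|f\|^2-2t\,f\cdot u+t^2\kappa.$$

i) $m\le k$, $n<k\le\infty$, and $\kappa=\gamma_{n,k}+(1-\gamma_{n,k})\|u\|^2$.

ii) All $a_i\le1/n$, $g_i\cdot g_j\le\mu$ for $i\ne j$, and $\kappa=\rho_n(\mu)$.

*Proof:* i) If $m\le n$, take $h=u$. Otherwise apply Lemma 1 to $q(x)=\|\sum_ix_i(f-tg_i)\|^2$ and put $h=\sum_ix_ig_i$. Here $q(a)=\|f-tu\|^2$ and

$$\sum_ia_iq(e_i)\le q(a)+t^2(1-\|u\|^2).$$

The assertion follows from $\gamma_{n,m}\le\gamma_{n,k}$.

ii) Necessarily $m\ge n$. Order the vectors so that $y_i=f\cdot g_i$ is nonincreasing, and put $h=(g_1+\dots+g_n)/n$. Then $\|h\|^2\le\rho_n(\mu)$. Moreover $f\cdot u\le f\cdot h$, because

$$\sum_ia_i(y_i-y_n)\le\frac1n\sum_{i\le n}(y_i-y_n).\qquad\square$$

The next lemma is the usual Carathéodory reduction.

*Lemma 3:* Every nonzero $f\in\operatorname{conv}(G\cup-G)$ has the form $\beta\sum_{i=1}^ma_ig_i$, where $0<\beta\le1$, $a\in\Delta_m$, and the $g_i\in G\cup-G$ are linearly independent. In particular, $m\le d$.

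*Proof:* Take a shortest representation $f=\sum_i\alpha_ig_i$ with $\alpha_i>0$ and $\sum_i\alpha_i\le1$. Suppose that $\sum_iz_ig_i=0$ with $z\ne0$. We may assume $\sum_iz_i\ge0$, so some $z_i$ is positive. Replacing $\alpha$ by $\alpha-\tau z$, where $\tau=\min_{z_i>0}\alpha_i/z_i$, gives a shorter representation, a contradiction. $\square$

For $n<k\le\infty$ and $x\in[0,1]$, define

$$\Psi_k(x)=x-\frac{x^2}{\gamma_{n,k}+(1-\gamma_{n,k})x}.$$

This is nondecreasing in $k$. On $(0,1)$ we have $1/\Psi_k(x)=1/x+1/(\gamma_{n,k}(1-x))$. Hence $\Psi_k$ increases on $[0,\theta_{n,k}]$, decreases on $[\theta_{n,k},1]$, and has maximum $\theta_{n,k}^2$. Direct substitution gives

$$\gamma_{n,k}+(1-\gamma_{n,k})\rho_k(\nu)=\rho_n(\nu),\qquad E_{n,k}(\nu)=\Psi_k(\rho_k(\nu)).\tag{7}$$

*Lemma 4:* Let $n<k\le d$ and $0<x<1$. There are a variable basis $G$ and $f\in X$ with

$$\|f\|_G=1,\qquad\|f\|^2=x,\qquad\|f-\operatorname{span}_nG\|^2=\Psi_k(x).$$

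If $x=\rho_k(\nu)$, the inner product of any two distinct elements of $G$ equals $\nu$.

*Proof:* Choose a unit vector $e$ and $k$ unit vectors $v_i\perp e$ with $v_i\cdot v_j=-1/(k-1)$ for $i\ne j$. They form a regular simplex if $k$ is finite and an orthonormal sequence if $k=\infty$. Put

$$f=\sqrt x\,e,\qquad g_i=f+\sqrt{1-x}\,v_i,\qquad G=\{g_i\}.$$

The vector $f$ is the average of the $g_i$, or a limit of their averages, so $\|f\|_G\le1$. Since $f\cdot g_i=\|f\|^2$ for all $i$, also $\|f\|_G\ge1$. For $i\ne j$ we have $g_i\cdot g_j=x-(1-x)/(k-1)$, which equals $\nu$ when $x=\rho_k(\nu)$.

Let $h$ be the average of any $n$ distinct elements of $G$. Its inner product with each of them is $\kappa=x+(1-x)\gamma_{n,k}$. Therefore the projection of $f$ onto their span is $(x/\kappa)h$, and the squared distance is $x-x^2/\kappa=\Psi_k(x)$. $\square$

### D. Proof of Theorem 2 and Corollary 2

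The right-hand side of (2) is $\Psi_d(r^2)$. By continuity, it suffices to treat nonzero $f\in\operatorname{conv}(G\cup-G)$. Lemma 3 represents $f$ as a convex combination of at most $d$ vectors $\beta g_i$. Apply Lemma 2 i) with $u=f$, $k=d$, and $t=r^2/\kappa$. The squared error is at most $r^2-r^4/\kappa=\Psi_d(r^2)$.

Lemma 4 with $k=d$ gives equality. Corollary 2 follows from $\max\Psi_d=\theta_{n,d}^2$. $\square$

### E. Proof of Theorem 3 and Corollary 3

The lower bound follows from Lemma 4 and (7). If $\mu\ge\mu_*$, the upper bound follows from Corollary 2, because $E_{n,d}(\mu_*)=\theta_{n,d}^2$.

Let $\mu<\mu_*$, and write $\rho_j=\rho_j(\mu)$. Then $\rho_d<\theta_{n,d}$. By continuity, homogeneity, and Lemma 3, it suffices to prove $\sigma^2\le V$ for

$$f=\sum_{i=1}^ma_ig_i,\qquad\sigma=\|f-\operatorname{span}_nG\|,$$

where $n<m\le d$, $a\in\Delta_m$, $a_1=\max_ia_i$, and $|g_i\cdot g_j|\le\mu$ for $i\ne j$.

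We use induction on $n$. As in [12], one term can be spent on the largest coefficient. The remainder $f-a_1g_1$ lies in $(1-a_1)\operatorname{conv}\{g_2,\dots,g_m\}$, within a space of dimension $d-1$. Hence

$$\sigma^2\le(1-a_1)^2E_{n-1,j-1}(\nu)\quad\text{for some } n<j\le d,\ \ 0\le\nu\le\mu.\tag{8}$$

For $n\ge3$ this follows from the induction hypothesis. For $n=2$ it follows from Corollary 2, since $\theta_{1,d-1}^2=1/4=E_{1,2}(0)$.

**Case 1: $\rho_d\ge\rho_n/2$.** The function $\Psi_d$ increases on $[0,\rho_d]$, and $x-x^2/\rho_n$ decreases on $[\rho_d,1]$. By (7), both equal $E_{n,d}(\mu)$ at $\rho_d$. Thus

$$\min\{\Psi_d(x),\ x-x^2/\rho_n\}\le E_{n,d}(\mu)=V\qquad(0\le x\le1).\tag{9}$$

If $a_1\le1/n$, put $x=\|f\|^2$. Theorem 2 gives $\sigma^2\le\Psi_d(x)$. Lemma 2 ii) with $u=f$ and $t=x/\rho_n$ gives $\sigma^2\le x-x^2/\rho_n$. So $\sigma^2\le V$ by (9).

If $a_1>1/n$, we use the inequality

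$$(n-1)^2E_{n-1,j-1}(\nu)\le n^2E_{n,j}(\nu).\tag{10}$$

For finite $j$, the ratio of the right-hand side to the left-hand side is

$$\frac{n(j-1)}{(n-1)j}\cdot\frac{\rho_j(\nu)/\rho_{j-1}(\nu)}{\rho_n(\nu)/\rho_{n-1}(\nu)}.$$

Both factors are at least $1$, because $j>n$ and

$$\frac{\rho_i(\nu)}{\rho_{i-1}(\nu)}=1-\frac{1-\nu}{i(1+(i-2)\nu)}$$

increases with $i\ge2$. The case $j=\infty$ of (10) follows by passing to the limit.

By (8) and (10), $\sigma^2\le E_{n,j}(\nu)$. With $x=\rho_j(\nu)$, we have

$$E_{n,j}(\nu)=\Psi_j(x)\le\Psi_d(x),\qquad E_{n,j}(\nu)=x-\frac{x^2}{\rho_n(\nu)}\le x-\frac{x^2}{\rho_n}.$$

Again (9) gives $\sigma^2\le V$.

**Case 2: $\rho_d<\rho_n/2$.** Since $\rho_{2n}\ge\rho_n/2$, there is an integer $k$ with $2n\le k<d$ and $\rho_{k+1}<\rho_n/2\le\rho_k$. Let $s\ge0$ be the largest number such that

$$\rho_k\ge(1+s)\frac{\rho_n}2,\qquad\rho_{k+1}\le(1-s)\frac{\rho_n}2.\tag{11}$$

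The identity $E_{n,j}(\mu)=\rho_n/4-(\rho_j-\rho_n/2)^2/\rho_n$ and the bound $\rho_n\ge(1-\mu)/n$ give

$$V=(1-s^2)\frac{\rho_n}4,\qquad s\le\frac{\rho_k-\rho_{k+1}}{\rho_n}\le\frac n{k(k+1)}\le\frac1{4n+2}.\tag{12}$$

Let $I=\{i:a_i\le1/(k+1)\}$ and $\eta=\sum_{i\in I}a_i$. For $i\in I$,

$$f\cdot g_i\le a_i+\mu(1-a_i)\le\rho_{k+1}.\tag{13}$$

There are three possibilities.

*a) $a_1\ge(1-s)/n$.* Then $1-a_1\le(1+s)(n-1)/n$. Also

$$E_{n-1,j-1}(\nu)\le\frac{\rho_{n-1}}4\le\frac n{n-1}\cdot\frac{\rho_n}4.$$

By (8),

$$\sigma^2\le\frac{n-1}n(1+s)^2\frac{\rho_n}4\le V,$$

where the last inequality is equivalent to $(2n-1)s\le1$.

*b) $a_1<(1-s)/n$ and $\eta\ge s$.* Choose $\varepsilon_i\in[0,a_i]$, $i\in I$, with sum $s$. Put $z=\sum_{i\in I}\varepsilon_ig_i$ and $u=(f-z)/(1-s)$. Then $u$ is a convex combination with coefficients at most $1/n$. Lemma 2 ii) with $t=(1-s)/2$, together with (13) and (11), gives

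$$\sigma^2\le f\cdot z+(1-s)^2\frac{\rho_n}4\le s(1-s)\frac{\rho_n}2+(1-s)^2\frac{\rho_n}4=V.$$

*c) $a_1<(1-s)/n$ and $\eta<s$.* Put $z=\sum_{i\in I}a_ig_i$ and $u=(f-z)/(1-\eta)$. At most $k$ indices lie outside $I$. So $u$ is a convex combination of at most $k$ vectors, with coefficients at most $1/n$, and both parts of Lemma 2 apply.

Take $t=(1-\eta)(1+s)/2$. Expanding gives

$$\|f\|^2-2t\,f\cdot u=(1-s)\,f\cdot z+s\|z\|^2-s(1-\eta)^2\|u\|^2.$$

Estimate (13) also holds with $z$ in place of $f$. Hence both $f\cdot z$ and $\|z\|^2$ are at most $\eta\rho_{k+1}$. The better of the two bounds in Lemma 2 now yields

$$\sigma^2\le\eta\rho_{k+1}+(1-\eta)^2\Lambda(\|u\|^2),$$

where

$$\Lambda(x)=\frac{(1+s)^2}4\min\{\rho_n,\ \gamma_{n,k}+(1-\gamma_{n,k})x\}-sx.$$

By (7), the two terms in the minimum agree at $x=\rho_k$. To the right of this point, $\Lambda$ has slope $-s$. To the left, its slope is at least $1/8-s>0$, since $\gamma_{n,k}\le1/2$ and $s\le1/10$. Thus, by (11),

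$$\Lambda(x)\le\Lambda(\rho_k)\le(1+s)^2\frac{\rho_n}4-s(1+s)\frac{\rho_n}2=V.$$

Finally, $(1+s)(2-\eta)\ge(1+s)(2-s)\ge2$. By (11) and (12), this gives $\rho_{k+1}\le2V/(1+s)\le(2-\eta)V$. Therefore

$$\sigma^2\le\big(\eta(2-\eta)+(1-\eta)^2\big)V=V,$$

which proves Theorem 3.

For $d=\infty$ we have $\mu_*=1/(1+\sqrt n)$, and the condition of Case 2 is $\mu<1/(n+1)$. The three formulas of Corollary 3 are then (12), the value $E_{n,\infty}(\mu)$ from Case 1, and $\theta_{n,\infty}^2$. $\square$
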